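\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\Hom}{Hom}

\title{A Classification of the Convex Quadratic Semidefinite Programs for which Primal and Dual Feasibility Always Imply Solvability}
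\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A convex quadratic semidefinite program on the space $\Sy^n$ of real symmetric matrices is considered. Its constraint map and quadratic term are fixed, while its right-hand side and linear cost are arbitrary. We determine all cases in which, as in linear programming, feasibility of the primal and of the dual always yields a complementary solution. Once the directions that can be eliminated by a Schur complement are discarded, exactly three types remain. For linear semidefinite programs the list is explicit: up to such directions and congruence, it consists of the trivial program, a single trace constraint, its dual, and one exceptional family of five constraints on $4\times4$ matrices. For the semidefinite linear complementarity problem, we characterize the $Q_0$-property of all self-adjoint copositive maps, and we prove that deciding it for skew-adjoint maps is coNP-hard.
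\end{abstract}

\section{Introduction}
If a linear program, or a convex quadratic program, and its dual are both feasible, then they have a complementary pair of optimal solutions. Over the semidefinite cone this fails in general. Recently, Sivakumar \cite{Siv} showed that feasibility does imply solvability for the complementarity problem of the map $X\mapsto(u^\top Xu)uu^\top$. His proof rests on solving the semidefinite program $\min\{\lambda: Q+\lambda uu^\top\succeq0\}$ without any constraint qualification. The usual closedness arguments do not explain this, since the matrices $Q$ that make the program feasible do not form a closed set when $n\ge2$.

We ask which other programs behave in this way for all right-hand sides and all linear costs, and we give a complete answer for linear and convex quadratic programs over $\Sy^n_+$. The property is very rigid. After a simple reduction, the primal and dual recession cones of the optimal sets are at most rays. If both are rays, they are spanned by matrices of rank exactly two. The same method characterizes the self-adjoint copositive maps with the $Q_0$-property. For skew-adjoint maps, on the other hand, recognizing the $Q_0$-property is coNP-hard.

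\section{Framework, Notation and Preliminaries}
\subsection{The semidefinite linear complementarity problem}
For a finite-dimensional real Euclidean space $E$, let $\Sy(E)$ be the space of symmetric operators on $E$, with $\ip XY=\tr(XY)$, and let $\Sy_+(E)$ be its positive semidefinite cone. Put $\Sy^n=\Sy(\RR^n)$. The symbols $\cR$, $\cN$, $\spn$ and $\dag$ denote range, null space, span and the Moore--Penrose inverse.

Let $B\subseteq E$ be a subspace, with orthogonal projection $P_B$. We write $X_B:=P_BXP_B$ for the compression of $X$ to $B$, and $X|_B:B\to E$ for its restriction. We identify $\Sy(B)$ with $\{X\in\Sy(E):\cR(X)\subseteq B\}$. A linear map $Y\in\Hom(B,B^\perp)$ is extended by zero to $E$, and $\widehat Y:=Y+Y^\top$ is the symmetric operator with off-diagonal block $Y$. For a subspace $\cU\subseteq\Sy(E)$, put $\cU_+:=\cU\cap\Sy_+(E)$ and $\cU_B:=\{X_B:X\in\cU\}$. Then
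\begin{equation}\label{perp}
\cU_B \text{ and } \cU^\perp\cap\Sy(B) \text{ are orthogonal complements in } \Sy(B).
\end{equation}
We shall use the following known facts.
\begin{enumerate}
\item[(F1)] For $X,W\succeq0$, we have $\ip XW=0$ if and only if $\cR(X)\perp\cR(W)$.
\item[(F2)] (Albert \cite{Alb}.) Let $T=B^\perp$ and $Y=P_TX|_B$. Then $X\succeq0$ if and only if $X_T\succeq0$, $\cR(Y)\subseteq\cR(X_T)$ and $X_B-Y^\top X_T^\dag Y\succeq0$. So, if the first two conditions hold and $U\succeq0$ has range $B$, then $X+sU\succeq0$ for all large $s$.
\item[(F3)] A vector lies in the interior of a convex cone if it has a positive inner product with every nonzero element of the dual cone. In particular, if $\cU_+=\{0\}$, then $\cU^\perp$ contains a positive definite element.
\item[(F4)] (Kojima, Shindoh and Hara \cite{KSH}.) Let $\cM\subseteq\Sy(E)\times\Sy(E)$ be a subspace of dimension $\dim\Sy(E)$ on which $\ip XW\ge0$. If a translate of $\cM$ contains a pair $X,W\succ0$, then it contains a pair $X,W\succeq0$ with $\ip XW=0$.
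\end{enumerate}

Given a linear map $\cL$ on $\Sy^n$ and $Q\in\Sy^n$, the problem $\mathrm{SDLCP}(\cL,Q)$ asks for $X\succeq0$ with $W=\cL(X)+Q\succeq0$ and $\ip XW=0$; see \cite{GS}. It is \emph{feasible} if the two inequalities can be met. The map $\cL$ has the \emph{$Q_0$-property} if each feasible problem is solvable. (We do not exclude maps for which every problem is solvable.) It is \emph{copositive} if $\ip X{\cL(X)}\ge0$ for all $X\succeq0$, and \emph{strictly copositive} if, in addition, equality forces $X=0$.

\subsection{Convex quadratic semidefinite programs}
Let $\cA:\Sy^n\to\RR^m$ be linear, and let $\cL$ be self-adjoint with $\ip X{\cL(X)}\ge0$ on $\Sy^n$. For $b\in\RR^m$ and $Q\in\Sy^n$, consider the dual pair
\begin{align*}
\text{(P)}\quad&\text{Minimize } \tfrac12\ip X{\cL(X)}+\ip QX &&\text{subject to } \cA(X)=b,\ X\succeq0,\\
\text{(D)}\quad&\text{Maximize } b^\top y-\tfrac12\ip Y{\cL(Y)} &&\text{subject to } W:=Q+\cL(Y)-\cA^*(y)\succeq0.
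\end{align*}
The two objective values differ by $\ip XW+\frac12\ip{X-Y}{\cL(X-Y)}$. So both optima are attained and equal precisely when there exist $X,y$ with
\begin{equation}\label{kkt}
\cA(X)=b,\quad X\succeq0,\quad W=Q+\cL(X)-\cA^*(y)\succeq0,\quad \ip XW=0.
\end{equation}

\begin{definition}
The pair $(\cA,\cL)$ has the \emph{strong $Q_0$-property} if \eqref{kkt} is solvable for all $b$ and $Q$ for which both {\rm(P)} and {\rm(D)} are feasible.
\end{definition}

Note that $Q$ ranges over all of $\Sy^n$; no block structure is imposed. The property will turn out to depend only on the two mutually orthogonal subspaces
\begin{equation}\label{UV}
\cU:=\cN(\cA)\cap\cN(\cL),\qquad \cV:=\cR(\cA^*).
\end{equation}

\begin{definition}
Let $\cU\perp\cV$ be subspaces of $\Sy(E)$. If $\cU^\perp\subseteq\Sy(T)$ or $\cV^\perp\subseteq\Sy(T)$ for a subspace $T\ne E$, then the pair $(\cU_T,\cV_T)$ in $\Sy(T)$ is a \emph{reduction} of $(\cU,\cV)$. A pair with no reduction is \emph{reduced}. A \emph{core} of $(\cU,\cV)$ is a reduced pair obtained from it by a (possibly empty) sequence of reductions.
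\end{definition}

Thus one finds a core by repeatedly discarding common null vectors. It may live on the zero space. For a subspace $B\subseteq E$, define
\[
\cG(\cU,B):=\{G|_B: G\in\cU^\perp,\ G_B=0\}\subseteq\Hom(B,B^\perp).
\]

\begin{definition}\label{types}
We distinguish three types of pairs $(\cU,\cV)$.
\begin{enumerate}
\item[\rm(I)] $\cU_+=\cV_+=\{0\}$.
\item[\rm(II)] $\cV_+=\{0\}$, the cone $\cU_+$ is a ray spanned by a matrix with range $B$, and $\cG(\cU,B)=\{0\}$; or the same holds with $\cU$ and $\cV$ interchanged.
\item[\rm(III)] $\cU_+$ and $\cV_+$ are rays spanned by matrices of rank two, with ranges $B$ and $D$. Further, $\cG(\cU,B)$ and $\cG(\cV,D)$ are two-dimensional subspaces of $\Hom(B,D)$ and $\Hom(D,B)$, respectively, and their nonzero elements are invertible.
\end{enumerate}
\end{definition}

Our results are the following.
\begin{itemize}
\item \textbf{Theorem~\ref{main}}: $(\cA,\cL)$ has the strong $Q_0$-property if and only if a core of \eqref{UV} is of type I, II or III.
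\item \textbf{Theorem~\ref{linear}} lists all such $\cA$ explicitly, when $\cL=0$.
\item \textbf{Theorem~\ref{copos}} characterizes the $Q_0$-property of self-adjoint copositive maps. This class contains the symmetric rank-one multiplicative maps of \cite{Siv}.
\item \textbf{Theorem~\ref{hard}}: deciding the $Q_0$-property of a skew-adjoint map is coNP-hard.
\end{itemize}

Let us place these in the literature. Over the nonnegative orthant, every positive semidefinite matrix, symmetric or not, has the $Q_0$-property \cite{CPS}. Gowda and Seidman \cite{GSe} showed that the corresponding statement for copositive-plus maps characterizes polyhedral cones. Gowda \cite{Gow} proved that a symmetric copositive matrix is a $Q$-matrix only if it is strictly copositive.

The closest work on linear semidefinite programs is that of Pataki \cite{Pat}. He characterized the semidefinite systems, with a \emph{fixed} right-hand side, for which strong duality holds for every objective, and also the linear maps under which $\Sy^n_+$ has a closed image; see also \cite{TW,JS}. The condition $\cG(\cU,B)=\{0\}$ is one half of his criterion. Schurr, Tits and O'Leary \cite{STO} characterized ``universal duality'', in which the duality gap vanishes for all data, infeasible problems included. The property studied here is different from both: it asks for attainment on both sides for all feasible data, and it does not require closed images. We are not aware of an earlier classification of it. Our passage to smaller spaces is a form of the facial reduction of Borwein and Wolkowicz \cite{BW}.

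We record two properties of $\cG$. The orthogonal complement of $\cU+\Sy(B)$ is $\{G\in\cU^\perp:G_B=0\}$. Hence, for $Y\in\Hom(B,B^\perp)$,
\begin{equation}\label{Gdual}
Y\perp\cG(\cU,B)\iff\widehat Y\in\cU+\Sy(B).
\end{equation}
Let $\cU\perp\cV$, $D\perp B$ and $Y\in\Hom(B,D)$. If $\widehat Y+S\in\cU\subseteq\cV^\perp$ with $S\in\Sy(B)$, then this matrix has zero compression to $D$, and its restriction to $D$ is $Y^\top$. So
\begin{equation}\label{cross}
Y\in\Hom(B,D),\ Y\perp\cG(\cU,B)\ \Longrightarrow\ Y^\top\in\cG(\cV,D).
\end{equation}

\subsection{Paramonotone spaces}
We use a formulation in which the primal and the dual play the same role. A subspace $\cM\subseteq\Sy(E)\times\Sy(E)$ is \emph{monotone} if $\ip XW\ge0$ for all $(X,W)\in\cM$. The map $(X,W)\mapsto X+W$ is then injective on $\cM$, so that $\dim\cM\le\dim\Sy(E)$. We call a monotone $\cM$ \emph{paramonotone} if $\dim\cM=\dim\Sy(E)$ and
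\[
(X,W)\in\cM,\ \ip XW=0\ \Longrightarrow\ (X,0),\,(0,W)\in\cM.
\]
The \emph{pair of $\cM$} consists of $\cU=\{X:(X,0)\in\cM\}$ and $\cV=\{W:(0,W)\in\cM\}$.

If $(X,W)\in\cM$ and $U\in\cU$, then $\ip{X+tU}W\ge0$ for all $t$, so that $W\perp\cU$. By a dimension count, the second coordinates of $\cM$ fill $\cU^\perp$. Likewise, the first coordinates fill $\cV^\perp$. In particular $\cU\perp\cV$, and elements of $\cU_+$ and of $\cV_+$ have orthogonal ranges. Each statement below has a \emph{mirror image}, obtained by interchanging the two coordinates.

An \emph{instance} is a coset $(X^0,W^0)+\cM$. The numbers $\ip WU$ for $U\in\cU$, and $\ip XV$ for $V\in\cV$, are constant on it. A \emph{solution} is a pair in it with $X,W\succeq0$ and $\ip XW=0$. The instance is \emph{consistent} if
\[
X^0\in\Sy_+(E)+\cV^\perp\quad\text{and}\quad W^0\in\Sy_+(E)+\cU^\perp.
\]
Equivalently, it contains a pair with $X\succeq0$ and a possibly different pair with $W\succeq0$. We say that $\cM$ has the \emph{strong $Q_0$-property} if every consistent instance has a solution.

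The space $\cM=\{(X,\cL(X)-\cA^*(y)):\cA(X)=0,\ y\in\RR^m\}$ is paramonotone, and its pair is \eqref{UV}. If $\cA(X^0)=b$ and $W^0=Q+\cL(X^0)$, then consistency means that (P) and (D) are feasible, and the solutions are those of \eqref{kkt}. So the two definitions of the strong $Q_0$-property agree. Until the end of Section~\ref{sec:suff}, $\cM$ is a paramonotone space on $E$ with pair $(\cU,\cV)$.

\begin{proposition}\label{exist}
Suppose that $\ip{W^0}U>0$ for all nonzero $U\in\cU_+$, and $\ip{X^0}V>0$ for all nonzero $V\in\cV_+$. Then the instance $(X^0,W^0)+\cM$ has a solution.
\end{proposition}
\begin{proof}
By (F4), it suffices to find a positive definite pair in the instance. If there is none, then separation gives $U,V\succeq0$, not both zero, such that $\ip XV+\ip WU$ vanishes on $\cM$ and is nonpositive at $(X^0,W^0)$. The space $\cM+\RR(U,V)$ is monotone, so it equals $\cM$. Thus $(U,V)\in\cM$ and $2\ip UV=0$. Hence $U\in\cU_+$ and $V\in\cV_+$, contradicting the hypothesis.
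\end{proof}

For a subspace $B$ with $T=B^\perp$, define
\[
\cM/B:=\{(X_T,W):(X,W)\in\cM,\ W\in\Sy(T)\},
\]
and let $\cM\backslash B$ be the mirror image of this construction.

\begin{proposition}\label{minor}
With this notation, the following hold:
\begin{enumerate}
\item $\cM/B$ is paramonotone on $T$, with pair $(\cU_T,\cV\cap\Sy(T))$. Its first coordinates fill $(\cV^\perp)_T$.
\item If $B$ is the range of some $U\in\cU_+$ and $\cM$ has the strong $Q_0$-property, then so does $\cM/B$.
\item If $\cU^\perp\subseteq\Sy(T)$, then the pair of $\cM/B$ is $(\cU_T,\cV_T)$, and $\cM$ has the strong $Q_0$-property if and only if $\cM/B$ does.
\end{enumerate}
\end{proposition}
\begin{proof}
1. For $W\in\Sy(T)$ we have $\ip{X_T}W=\ip XW$. This gives monotonicity, the implication required for paramonotonicity, and the description of the pair. The second coordinates of $\cM/B$ fill $\cU^\perp\cap\Sy(T)$. So $\dim\cM/B=\dim\cU_T+\dim(\cU^\perp\cap\Sy(T))=\dim\Sy(T)$, by \eqref{perp}. The last assertion also follows from \eqref{perp}.

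2. A consistent instance of $\cM/B$ has a representative $(X^0_T,W^0)$ with $W^0\in\Sy_+(T)$ and $X^0\in\Sy_+(E)+\cV^\perp$. Let $(X,W)$ solve $(X^0,W^0)+\cM$. Then $\ip WU=\ip{W^0}U=0$, so that $W\in\Sy(T)$. Hence $(X_T,W)$ is a solution of the given instance.

3. Here $\cV\subseteq\Sy(T)$ and $P_B\in\Sy(T)^\perp\subseteq\cU$. So only the ``if'' part remains. Take a consistent instance of $\cM$, with a representative satisfying $W^0\succeq0$. Define $C:T\to E$ and the Schur complement $W^1$ by
\begin{equation}\label{schur}
Cx:=x-(W^0_B)^\dag W^0x,\qquad W^1:=C^\top W^0C\in\Sy_+(T).
\end{equation}
By (F2), $W^0-W^1=W^0(W_B^0)^\dag W^0\succeq0$. The instance $(X^0_T,W^1)+\cM/B$ is consistent; let $(X',W')$ solve it. Put
\[
X:=CX'C^\top\succeq0,\qquad W:=W^0-W^1+W'\succeq0.
\]
Then $\ip XW=\ip{X'}{C^\top WC}=\ip{X'}{W'}=0$. Since $X_T=X'$ and $\Sy(T)^\perp\subseteq\cU$, the pair $(X,W)$ lies in the given instance.
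\end{proof}

\section{The strong $Q_0$-property forces one of the three types}
The proof needs three intermediate results. The first restricts the off-diagonal blocks.

\begin{proposition}\label{range}
Let $\cM$ have the strong $Q_0$-property, and let $U\in\cU_+$ have range $B$. Then the range of every nonzero $Y\in\cG(\cU,B)$ contains the range of a nonzero element of $\cV_+$.
\end{proposition}
\begin{proof}
Put $T=B^\perp$, so that $\cV_+\subseteq\Sy(T)$. Suppose that $Y=G|_B\ne0$ violates the assertion, where $G\in\cU^\perp$ and $G_B=0$. Then the subspace $F=T\cap\cR(Y)^\perp$ satisfies
\begin{equation}\label{trans}
\ip{P_F}V>0\quad\text{for all nonzero }V\in\cV_+.
\end{equation}
Replace $F$ by a subspace of it which satisfies \eqref{trans} and has the least possible dimension (possibly zero).

We claim that $\cU_T\cap\Sy(F)=\{0\}$. If $H\ne0$ lies in this space, then $P_F+tH$ is positive semidefinite with range strictly smaller than $F$, for a suitable real $t$. Since $H\perp\cV_+$, this range also satisfies \eqref{trans}, a contradiction.

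Consider the instance represented by
\[
X^0:=P_F+\widehat Y,\qquad W^0:=P_T-P_F\succeq0.
\]
The dual cone of $\Sy_+(E)+\cV^\perp$ is $\cV_+$. So the instance is consistent, by \eqref{trans} and (F3). Let $(X,W)$ be a solution. As $\ip WU=\ip{W^0}U=0$, we have $W\in\Sy(T)$. Therefore
\[
0\le\ip{X-X^0}{W-W^0}=-\ip X{W^0}-\ip{P_F}W\le0.
\]
It follows that $X-X^0\in\cU$ and $\cR(X)\subseteq B+F$. By the claim, $(X-X^0)_T=0$. The block $Y':=P_TX|_B$ has its range in $F$, so that $\ip Y{Y'}=0$. Hence
\[
0=\ip G{X-X^0}=2\ip Y{Y'-Y}=-2\|Y\|^2,
\]
a contradiction.
\end{proof}

When $\cV_+=\{0\}$, Proposition~\ref{range} says that
\begin{equation}
\cG(\cU,\cR(U))=\{0\}\quad\text{for every }U\in\cU_+. \tag{$\ast$}
\end{equation}
The next result, which is the source of the rigidity, shows that very few subspaces satisfy this.

\begin{proposition}\label{rigid}
Let $\cU$ be any subspace of $\Sy(E)$ satisfying $(\ast)$. We have:
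\begin{enumerate}
\item $zz^\top\in\cU$ if and only if $Gz=0$ for all $G\in\cU^\perp$.
\item If $\cU$ contains no matrix of rank one, then $\cU_+$ is $\{0\}$ or a ray.
\end{enumerate}
\end{proposition}
\begin{proof}
1. We have $zz^\top\in\cU$ if and only if $z^\top Gz=0$ for all $G\in\cU^\perp$. In that case, $(\ast)$ with $U=zz^\top$ gives $Gz=0$. The converse is clear.

2. Suppose that $\cU_+$ is neither $\{0\}$ nor a ray. Choose $U_0\in\cU_+$ of least rank such that its range $F$ satisfies $\dim(\cU\cap\Sy(F))\ge2$. By \eqref{perp}, the subspace $\cU\cap\Sy(F)$ of $\Sy(F)$ inherits $(\ast)$. So we may assume that $F=E$. Put $k=\dim E$ and $d=\dim\cU\ge2$, and let
\[
\Omega:=\{U\in\cU_+:\tr U=1,\ U\text{ is singular}\}.
\]
This is the boundary of a compact convex set of dimension $d-1$, and so it is homeomorphic to the sphere $S^{d-2}$. By the choice of $U_0$, the map $U\mapsto\cR(U)$ is injective on $\Omega$.

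Let $U\in\Omega$ have rank $s$ and range $B$. By $(\ast)$ and \eqref{Gdual}, $\cU$ contains a matrix in $\widehat Y+\Sy(B)$ for each $Y\in\Hom(B,B^\perp)$. It also contains $U$ and $U_0\succ0$. Hence
\begin{equation}\label{count}
s(k-s)\le d-2.
\end{equation}

Let $r$ be the largest rank occurring in $\Omega$. The matrices of rank $r$ form a nonempty open subset $\Omega_r$ of $\Omega$. The range map is a continuous injection of $\Omega_r$ into the Grassmannian of $r$-dimensional subspaces of $E$, which is a manifold of dimension $r(k-r)\le d-2$. By invariance of domain, $d-2=r(k-r)$ and the image is open.

The image therefore contains two subspaces whose sum has dimension $r+1$. The midpoint of the corresponding matrices has rank $r+1$, so it is not in $\Omega$. Thus $r=k-1$ and $d-2=k-1$. Now \eqref{count} permits only $s=1$ and $s=k-1$. Since rank one is excluded, $k\ge3$ and $\Omega=\Omega_r$.

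The range map is then a continuous injection of $S^{k-1}$ into the real projective space of dimension $k-1$, with open and compact image. So it is a homeomorphism. This is impossible for $k\ge3$, as the sphere is simply connected and the projective space is not.
\end{proof}

The third result deals with matrices of rank one on both sides. We write $\cU^\perp u$ for the subspace $\{Gu:G\in\cU^\perp\}$ of $E$.

\begin{proposition}\label{alt}
Let $\cM$ have the strong $Q_0$-property. Let $uu^\top\in\cU$ and $vv^\top\in\cV$, with $u,v\ne0$. Then exactly one of the relations $u\in\cV^\perp v$ and $v\in\cU^\perp u$ holds.
\end{proposition}
\begin{proof}
Note that $u\perp v$. If $u\notin\cV^\perp v$, choose $a\perp\cV^\perp v$ with $a^\top u=1$. Then $av^\top+va^\top$ belongs to $\cV\subseteq\cU^\perp$ and maps $u$ to $v$. So at least one of the relations holds.

Put $T=\{u,v\}^\perp$. If $Wu=0$ and $Xv\in\spn\{u\}$, then $\ip XW=\ip{X_T}{W_T}$. Hence both
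\begin{align*}
\cM_0&:=\{(X_T,W_T):(X,W)\in\cM,\ Wu=0,\ Xv=0\},\\
\cM_1&:=\{(X_T,W_T):(X,W)\in\cM,\ Wu=0,\ Xv\in\spn\{u\}\}
\end{align*}
are monotone. We claim that they are equal. Let $\Gamma$ be the set of pairs $X,W\in\Sy_+(T)$ with $\ip XW=0$. It is a Lipschitz image of $\Sy(T)$, under the map that sends a matrix to its positive and negative parts. For $X^0,W^0\in\Sy_+(T)$, a solution $(X,W)$ of $(X^0,W^0)+\cM$ exists, and it satisfies $Xv=0$ and $Wu=0$. Thus
\[
\Sy_+(T)\times\Sy_+(T)\subseteq\Gamma+\cM_0.
\]
The right side is a Lipschitz image of a vector space of dimension $\dim\Sy(T)+\dim\cM_0$. Lipschitz maps do not increase Hausdorff dimension, so $\dim\cM_0\ge\dim\Sy(T)\ge\dim\cM_1$. This proves the claim.

Now let $X^1\in\cV^\perp$ satisfy $X^1v=u$. The instance $(X^1,0)+\cM$ is consistent, and a solution $(X,W)$ again has $Xv=0$ and $Wu=0$. So $(X^1-X,-W)\in\cM$ gives an element of $\cM_1=\cM_0$. Subtracting a pair that represents this element in $\cM_0$, we obtain $(X',W')\in\cM$ with
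\[
X'v=u,\qquad X'_T=0,\qquad W'u=0.
\]
Then $\ip{X'}{W'}=0$, so that $X'\in\cU$. The compression of $X'$ to $u^\perp$ is zero. Hence $X'=uw^\top+wu^\top$ for a vector $w$, and $w^\top v=1$. Every $G\in\cU^\perp$ now satisfies $w^\top Gu=0$, and so $Gu\ne v$.
\end{proof}

\begin{theorem}\label{nec}
If $\cM$ has the strong $Q_0$-property and its pair is reduced, then this pair is of type I, II or III.
\end{theorem}
\begin{proof}
Put $Z_1=\{u:uu^\top\in\cU\}$ and $Z_2=\{v:vv^\top\in\cV\}$.

\medskip
\noindent\textbf{Step 1: $Z_1$ is a subspace, and if $Z_1=\{0\}$ then $\cU_+$ is $\{0\}$ or a ray.}\\
If $\cV_+$ has a nonzero element, with range $D$, pass to $\cM\backslash D$. By Proposition~\ref{minor}, this preserves the strong $Q_0$-property and replaces $\cU$ by $\cU\cap\Sy(D^\perp)$. The cone $\cU_+$ is unchanged. After finitely many such steps, we reach a space with the same cone $\cU_+$ and with $\cV_+=\{0\}$. Propositions~\ref{range} and~\ref{rigid}, applied to that space, prove the assertion. Its mirror image holds for $Z_2$ and $\cV_+$.

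\medskip
\noindent\textbf{Step 2: $Z_1=Z_2=\{0\}$.}\\
For $0\ne u\in Z_1$, put $R(u)=\cU^\perp u$. This subspace is nonzero, because the pair is reduced. By Proposition~\ref{range} with $B=\spn\{u\}$, it lies in $Z_2$. Likewise, $S(v)=\cV^\perp v$ is a nonzero subspace of $Z_1$ for $0\ne v\in Z_2$. So, if one of $Z_1,Z_2$ is nonzero, then both are. Suppose that this is so. By Proposition~\ref{alt}, for nonzero $u\in Z_1$ and $v\in Z_2$,
\begin{equation}\label{xor}
u\in S(v)\iff v\notin R(u).
\end{equation}
Choose $v\neq0$ with $\dim S(v)$ least. Then choose $0\ne u\in S(v)$ and $0\ne v'\in R(u)$. We have $u\notin S(v')$, and so the choice of $v$ gives some $u'\in S(v')\setminus S(v)$.

Each of $R(u),R(u')$ contains exactly one of $v,v'$. So neither contains $v+v'$, and \eqref{xor} gives $u,u'\in S(v+v')$. In the same way, neither of $S(v),S(v')$ contains $u+u'$, so that $v,v'\in R(u+u')$. The nonzero vectors $u+u'$ and $v+v'$ thus satisfy both $u+u'\in S(v+v')$ and $v+v'\in R(u+u')$. This contradicts \eqref{xor}.

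\medskip
\noindent\textbf{Step 3: Determination of the type.}\\
Each of $\cU_+,\cV_+$ is now $\{0\}$ or a ray spanned by a matrix of rank at least two. If one of them is $\{0\}$, then the pair is of type I or II, by Proposition~\ref{range}.

Let both be rays, with ranges $B$ and $D$ of dimensions $p,q\ge2$. Put $\cG_1=\cG(\cU,B)$ and $\cG_2=\cG(\cV,D)$. By Proposition~\ref{range}, every nonzero $Y\in\cG_1$ has $\cR(Y)\supseteq D$. So, for a fixed $0\ne v\in D$, the map $Y\mapsto Y^\top v$ is injective from $\cG_1$ to $B$. Thus $\dim\cG_1\le p$, and similarly $\dim\cG_2\le q$. By \eqref{cross},
\[
pq\le\dim\cG_1+\dim\cG_2\le p+q.
\]
This forces $p=q=\dim\cG_1=\dim\cG_2=2$. The maps $Y^\top$ in \eqref{cross} therefore exhaust $\cG_2$, so that $\cG_2\subseteq\Hom(D,B)$. Similarly, $\cG_1\subseteq\Hom(B,D)$. The nonzero elements of these spaces are onto, and hence invertible. So the pair is of type III.
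\end{proof}

\section{Each of the three types has the strong $Q_0$-property}\label{sec:suff}
For the converse, we solve a smaller instance and then complete its solution. The completion step is the following.

\begin{proposition}\label{lift}
Let $U\in\cU_+$ have range $B$. Suppose that $X_{B^\perp}\succeq0$ has range $F$, and that
\[
P_{B^\perp}X|_B\in\Hom(B,F)+\cG(\cU,B)^\perp.
\]
Then there is $X'\in X+\cU$ with $X'\succeq0$ and $X'_{B^\perp}=X_{B^\perp}$.
\end{proposition}
\begin{proof}
By \eqref{Gdual}, we can add an element of $\cU$ that leaves $X_{B^\perp}$ unchanged and moves the off-diagonal block into $\Hom(B,F)$. Then add a large multiple of $U$, and use (F2).
\end{proof}

\begin{theorem}\label{suff}
If the pair of $\cM$ is of type I, II or III, then $\cM$ has the strong $Q_0$-property.
\end{theorem}
\begin{proof}
Take a consistent instance, and choose its representative $(X^0,W^0)$ with $W^0\succeq0$. Type I is covered by Proposition~\ref{exist}.

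\medskip
\noindent\textbf{Type II.} Let $U$ span $\cU_+$. Proposition~\ref{lift} applies to every $X$ with $X_{B^\perp}\succeq0$. Applying it to $X\in\cU$, we get $X'\in\cU_+\subseteq\Sy(B)$. Hence $(\cU_{B^\perp})_+=\{0\}$, and the pair of $\cM/B$ is of type I.

If $\ip{W^0}U>0$, use Proposition~\ref{exist}. Otherwise $W^0\in\Sy(B^\perp)$, and we solve $(X^0_{B^\perp},W^0)+\cM/B$. This gives a pair $(X,W)$ in the original instance with
\begin{equation}\label{partial}
W\in\Sy_+(B^\perp),\qquad X_{B^\perp}\succeq0,\qquad\ip{X_{B^\perp}}W=0.
\end{equation}
With $X'$ as in Proposition~\ref{lift}, the pair $(X',W)$ is a solution.

\medskip
\noindent\textbf{Type III.} Let $U$ and $V$ span the two rays. Put $T=(B+D)^\perp$, $\cG_1=\cG(\cU,B)$ and $\cG_2=\cG(\cV,D)$. By \eqref{cross} and a comparison of dimensions, the transposes of the elements of $\cG_2$ form the orthogonal complement of $\cG_1$ in $\Hom(B,D)$. We claim that
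\begin{equation}\label{dagger}
\text{Proposition~\ref{lift} applies, if } X\in\Sy(D^\perp)+\cV^\perp\text{ and }X_{B^\perp}\in\Sy_+(T).
\end{equation}
Indeed, $X_D=0$, so that $X|_D\in\cG_2$. Its transpose $P_DX|_B$ is orthogonal to $\cG_1$. As $\cG_1\subseteq\Hom(B,D)$, the whole block $P_{B^\perp}X|_B$ is orthogonal to $\cG_1$.

If $X\in\cU$ and $X_{B^\perp}\succeq0$, then $\ip XV=0$ gives $X_{B^\perp}\in\Sy_+(T)$. So \eqref{dagger} produces $X'\in\cU_+\subseteq\Sy(B)$ with $X'_{B^\perp}=X_{B^\perp}$. With the mirror image of this argument, we obtain
\begin{equation}\label{zero}
(\cU_{B^\perp})_+=\{0\},\qquad(\cV_{D^\perp})_+=\{0\}.
\end{equation}
By consistency, $\alpha:=\ip{W^0}U\ge0$ and $\beta:=\ip{X^0}V\ge0$. If both are positive, use Proposition~\ref{exist}. By symmetry, we may then assume that $\alpha=0$, so that $W^0\in\Sy(B^\perp)$.

\medskip
\noindent\textbf{Case 1: $\beta>0$.}\\
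By \eqref{zero}, Proposition~\ref{exist} applies to $(X^0_{B^\perp},W^0)+\cM/B$. So the original instance contains a pair satisfying \eqref{partial}. As $\ip XV=\beta>0$, the range $F$ of $X_{B^\perp}$ is not orthogonal to $D$. A nonzero element of $\cG_1$ has range $D$, and so it is not orthogonal to $\Hom(B,F)$. This means that $\Hom(B,F)+\cG_1^\perp=\Hom(B,B^\perp)$. Proposition~\ref{lift} now gives a solution $(X',W)$.

\medskip
\noindent\textbf{Case 2: $\beta=0$.}\\
The instance has a first coordinate $X^+\succeq0$, and $X^+\in\Sy(D^\perp)$. So all its first coordinates lie in $\Sy(D^\perp)+\cV^\perp$. By Proposition~\ref{minor}, $(X^+-X^0)_{B^\perp}$ is a first coordinate of $\cM/B$. We may therefore change the representative, keeping $W^0\in\Sy(B^\perp)$, so that $X^0_{B^\perp}=X^+_{B^\perp}\in\Sy(T)$.

The space $(\cM/B)\backslash D$ on $T$ has the pair
\[
\cU_{B^\perp}\cap\Sy(T)\subseteq\cU_{B^\perp},\qquad(\cV\cap\Sy(B^\perp))_T\subseteq\cV_{D^\perp}.
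\]
This is of type I, by \eqref{zero}. Solving its instance represented by $(X^0_T,W^0_T)$, we obtain $(X,W)$ in the original instance with
\[
W\in\Sy(B^\perp),\quad X_{B^\perp}=X_T\succeq0,\quad W_{D^\perp}=W_T\succeq0,\quad\ip{X_T}{W_T}=0.
\]
By \eqref{dagger} and its mirror image, there are positive semidefinite $X'\in X+\cU$ and $W'\in W+\cV$ with $X'_{B^\perp}=X_T$ and $W'_{D^\perp}=W_T$. Then $W'_B=0$, so that $W'\in\Sy(B^\perp)$ and $\ip{X'}{W'}=\ip{X_T}{W_T}=0$. Thus $(X',W')$ is a solution.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\cA:\Sy^n\to\RR^m$ be linear, and let $\cL$ be self-adjoint with $\ip X{\cL(X)}\ge0$ on $\Sy^n$. Put $\cU=\cN(\cA)\cap\cN(\cL)$ and $\cV=\cR(\cA^*)$. The following are equivalent:
\begin{enumerate}
\item Whenever $b\in\RR^m$ and $Q\in\Sy^n$ make both {\rm(P)} and {\rm(D)} feasible, their optimal values are equal and attained.
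\item Some core of $(\cU,\cV)$ is of type I, II or III.
\item Every core of $(\cU,\cV)$ is of type I, II or III.
\end{enumerate}
\end{theorem}
\begin{proof}
By item 3 of Proposition~\ref{minor} and its mirror image, each core is the pair of a paramonotone space that has the strong $Q_0$-property if and only if $(\cA,\cL)$ does. Apply Theorems~\ref{nec} and~\ref{suff}.
\end{proof}

For linear semidefinite programs, the three types can be written down explicitly. Let $e_1,\dots,e_n$ be the standard basis of $\RR^n$, and put $S_1=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $S_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

\begin{theorem}\label{linear}
Let $\cV=\cR(\cA^*)$ be the span of the constraint matrices. Then $(\cA,0)$ has the strong $Q_0$-property if and only if there exist an invertible matrix $C$, an integer $0\le k\le n$ and a set $J\subseteq\{1,\dots,k\}$ such that
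\[
C\cV C^\top=\spn\{e_ie_j^\top+e_je_i^\top:i\in J,\ i\le j\le n\}\oplus\cV_0,
\]
where $\cV_0\subseteq\Sy^{n-k}$ occupies the last $n-k$ rows and columns, and one of the following holds:
\begin{enumerate}
\item $k=n$.
\item $\cV_0=\spn\{I\}$, or $\cV_0=\{X:\tr X=0\}$.
\item $n-k=4$, and $\cV_0$ is spanned by five symmetric matrices of the form
\[
\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad
\begin{pmatrix}*&H_1\\H_1^\top&0\end{pmatrix},\quad
\begin{pmatrix}*&H_2\\H_2^\top&0\end{pmatrix},\quad
\begin{pmatrix}*&*\\ {*}&S_1\end{pmatrix},\quad
\begin{pmatrix}*&*\\ {*}&S_2\end{pmatrix}.
\]
Here the blocks are $2\times2$, those marked $*$ are arbitrary, and $sH_1+tH_2$ is invertible for all real $(s,t)\ne(0,0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The property is invariant under congruence. We have $\cU=\cV^\perp$, and reductions preserve this relation. In a reduction, either $\cV=\cV_T$ or $\cV=\Sy(T)^\perp\oplus\cV_T$. List orthonormal bases of the discarded subspaces in order, and let $J$ index the vectors discarded in the second way. This gives the displayed decomposition, with $(\cV_0^\perp,\cV_0)$ a core. Conversely, a space of the displayed form reduces to $\cV_0$. It remains to identify the three types when $\cU=\cV^\perp$.

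By (F3), type I occurs only on the zero space. In type II with $\cV_+=\{0\}$, the space $\cU$ contains a positive definite matrix. So the ray $\cU_+$ spans $\cU$. This case and its mirror image give item 2, up to congruence. Conversely, the spaces in item 2 are of type II when $k<n$.

In type III, let $U$ and $V$ span the rays. By \eqref{zero}, \eqref{perp} and (F3), $\cV_+$ contains a matrix with range $B^\perp$. So $D=B^\perp$, and the underlying space has dimension four. As the cones are rays, $\cV\cap\Sy(D)=\spn\{V\}$ and $\cU\cap\Sy(B)=\spn\{U\}$. By \eqref{perp}, $\cV_B$ is the orthogonal complement of $U$ in $\Sy(B)$. The off-diagonal blocks of the elements $G\in\cV$ with $G_B=0$ form $\cG(\cU,B)$. Order the blocks as $D,B$, and normalize $V$ and $U$ by a block diagonal congruence. This gives item 3.

Conversely, let $\cV$ be as in item 3. One reads off that $\cV_+=\RR_+P_D$, $\cU_+=\RR_+P_B$ and $\cG(\cU,B)=\spn\{H_1,H_2\}$. By \eqref{cross} and the orthogonality of $\cU$ to the second and third matrices, $\cG(\cV,D)=\{H_1^\top,H_2^\top\}^\perp$. If $xy^\top$ lies in this space and $x\ne0$, then $y$ is orthogonal to the linearly independent vectors $H_1x$ and $H_2x$. So $y=0$. Hence the pair is of type III.
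\end{proof}

\begin{example}
The program $\min\{\lambda:Q+\lambda uu^\top\succeq0\}$ of {\rm\cite{Siv}} has $\cV=\spn\{uu^\top\}$. It is the case $k=n$, $J=\{n\}$ of Theorem~\ref{linear}.
\end{example}

The next example shows how sensitive the exceptional family is.

\begin{example}
On $\Sy^4$, consider the constraints
\[
x_{11}+x_{22}=b_1,\quad x_{13}+x_{24}=b_2,\quad x_{14}-x_{23}=b_3,\quad x_{33}-x_{44}=b_4,\quad x_{34}=b_5.
\]
Here $H_1=I$ and $H_2$ is a rotation through a right angle. So, for every $b$ and every linear cost, primal and dual feasibility give equal and attained optima.

Now replace the third constraint by $x_{14}+x_{23}=b_3$. Take $b=(1,1,0,0,0)^\top$ and $Q=ww^\top$, where $w=e_1+e_2$. The dual is feasible, since $Q\succeq0$. Any positive definite leading $2\times2$ block of trace one extends to a feasible $X$, so that the primal infimum is $0$. It is not attained, because $Xw=0$ contradicts $w^\top X(e_3+e_4)=b_2+b_3=1$.
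\end{example}

\section{The $Q_0$-property, when $\cL$ is self-adjoint and copositive}
We return to the SDLCP. Here a single matrix $X$ must satisfy both feasibility conditions, and the quadratic form need not be convex. Nevertheless, the answer has the same shape.

\begin{theorem}\label{copos}
Let $\cL$ be self-adjoint and copositive on $\Sy^n$, and let $T$ be the smallest subspace of $\RR^n$ with $\cR(\cL)\subseteq\Sy(T)$. Then $\cL$ has the $Q_0$-property if and only if one of the following holds:
\begin{enumerate}
\item The restriction of $\cL$ to $\Sy(T)$ is strictly copositive.
\item The set $\{X\in\Sy_+(T):\ip X{\cL(X)}=0\}$ is a ray, spanned by a matrix $U$ with $\cL(U)=0$, and every $G\in\cR(\cL)$ with $UGU=0$ satisfies $GU=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $q(X)=\ip X{\cL(X)}$ and $\cU=\cN(\cL)$, so that $\cU^\perp=\cR(\cL)$. Call $X\succeq0$ a \emph{zero} if $q(X)=0$. A zero minimizes $q$ on $\Sy^n_+$, and so it satisfies $\cL(X)\succeq0$. First, suppose that $\cL$ has the $Q_0$-property.

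\medskip
\noindent\textbf{Step 1: Every zero lies in $\cU$.}\\
Otherwise, let $\bar X$ be a zero of least rank with $\cL(\bar X)\ne0$. Let $B=\cR(\bar X)$ and $P=P_{B^\perp}$. By (F1), $\cL(\bar X)\preceq cP$ for some $c>0$. No nonzero $U\in\cU_+$ lies in $\Sy(B)$, since a suitable $\bar X-tU$ would then have smaller rank. So, for small $\epsilon>0$, the matrix $Q_\epsilon:=P-\epsilon I$ has a positive inner product with every nonzero element of $\cU_+$.

The feasible matrices $Q$ form the cone $\Sy^n_+-\cL(\Sy^n_+)$, whose dual is $\{Y\succeq0:\cL(Y)\preceq0\}$. Every such $Y$ is a zero, so this dual cone is $\cU_+$. By (F3), $\mathrm{SDLCP}(\cL,Q_\epsilon)$ is feasible. It therefore has a solution, which is nonzero because $Q_\epsilon\nsucceq0$.

We now argue along a curve, in the manner of Milnor \cite[Section 3]{Mil}. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function of $\epsilon>0$ is $C^1$ and monotone on some interval $(0,\epsilon_0)$; see \cite{vdD}. So we may choose the solutions as $t(\epsilon)Y(\epsilon)$, with $t>0$ and $\tr Y=1$, such that $Y$ is $C^1$ and the nonnegative functions
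\[
g(\epsilon):=q(Y(\epsilon)),\qquad h(\epsilon):=\ip P{Y(\epsilon)}
\]
are monotone on $(0,\epsilon_0)$. Put $W_\epsilon=t\cL(Y)+Q_\epsilon\succeq0$. The function $\delta\mapsto\ip{W_\epsilon}{Y(\delta)}$ is nonnegative and vanishes at $\delta=\epsilon$. So its derivative vanishes there too. These two equalities read
\begin{equation}\label{curve}
tg+h=\epsilon,\qquad \tfrac12tg'+h'=0.
\end{equation}
In particular $h\le\epsilon$. Also,
\[
0\le\ip{\bar X}{W_\epsilon}=t\ip{\cL(\bar X)}Y-\epsilon\tr\bar X\le\epsilon(tc-\tr\bar X).
\]
So $t$ is bounded away from zero, and both $g$ and $h$ tend to $0$ with $\epsilon$. Being nonnegative and monotone, they are nondecreasing. The second equation in \eqref{curve} then gives $g'=h'=0$, so that $g=h=0$. This contradicts the first equation.

\medskip
\noindent\textbf{Step 2: $\cU$ satisfies $(\ast)$.}\\
Let $U\in\cU_+$ have range $B$, and put
\[
P=P_{B^\perp},\qquad\mathcal J=\{X:X_{B^\perp}=0\},\qquad\mathcal C=\{X:X_{B^\perp}\succeq0\}.
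\]
By (F2), $\mathcal C$ is the closure of $\Sy^n_++\RR U$. So $q\ge0$ on $\mathcal C$. If $X\in\mathcal J$ and $q(X)=0$, then both $\pm X$ minimize $q$ on $\mathcal C$. Hence $\pm\cL(X)\succeq0$, that is, $X\in\cU$.

Let $\Pi$ be the orthogonal projection onto $\mathcal J$. The null space of the self-adjoint map $\Pi\cL|_{\mathcal J}$ thus lies in $\cU$, and so it is orthogonal to $\Pi\cL(P)$. Consequently, there is $X_2\in P+\mathcal J$ with $\cL(X_2)\in\mathcal J^\perp=\Sy(B^\perp)$.

Given $X_1\in\mathcal J$, put $Q=P-\cL(X_1)$. The matrix $X_1+\epsilon X_2+sU$ is feasible for small $\epsilon>0$ and then large $s$. Let $X$ be a solution, with $W=\cL(X)+Q$. Since $\ip WU=0$, we have $W\in\Sy(B^\perp)$. Hence
\[
0\le q(X-X_1)=\ip{X-X_1}{W-P}=-\ip XP\le0.
\]
So $X\in\Sy(B)$, and $X-X_1$ is an element of $\mathcal J$ at which $q$ vanishes. Thus $X_1\in\cU+\Sy(B)$. By \eqref{Gdual}, this proves $(\ast)$.

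The subspace $\cU\cap\Sy(T)$ has orthogonal complement $\cR(\cL)$ in $\Sy(T)$, and it also satisfies $(\ast)$. By the minimality of $T$ and Proposition~\ref{rigid}, its positive semidefinite cone is $\{0\}$ or a ray. Together with Step 1 and $(\ast)$, this gives item 1 or item 2.

\medskip
\noindent\textbf{Step 3: The converse.}\\
Note that $\cL(X)=\cL(X_T)$. Let $X^0\succeq0$ and $W^0=\cL(X^0)+Q\succeq0$. Define $C$ and $W^1$ by \eqref{schur}, with $T^\perp$ in place of $B$. The problem on $\Sy(T)$ with data $W^1-\cL(X^0_T)$ is feasible. If $X'$ solves it, then $CX'C^\top$ solves $\mathrm{SDLCP}(\cL,Q)$, by the computation in Proposition~\ref{minor}. So we may assume that $T=\RR^n$.

It suffices to show that $f(X)=\frac12q(X)+\ip QX$ attains its minimum on $\Sy^n_+$, since a minimizer is a solution. If a sublevel set of $f$ in $\Sy^n_+$ is unbounded, then normalizing and passing to the limit gives a nonzero zero $Y$ with $\ip QY\le0$. So we need only treat item 2 with $\ip QU\le0$. As $\ip QU=\ip{W^0}U$, we then have $W^0\in\Sy(B^\perp)$, where $B=\cR(U)$.

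Let $\mathcal J$ and $\mathcal C$ be as in Step 2, and put $\mathcal K=\cU\cap\mathcal J$. For $Y\in\mathcal K$ we have $\ip QY=\ip{W^0}Y=0$. So $f$ is invariant under translation by $\mathcal K$. Item 2 says that $\cG(\cU,B)=\{0\}$, and so \eqref{Gdual} and (F2) give $\mathcal C=\Sy^n_++\mathcal K$. Hence $f$ takes the same set of values on $\Sy^n_+$ as on the closed cone $\mathcal C\cap\mathcal K^\perp$. Since $U\in\mathcal K$, the form $q$ is positive at every nonzero point of this cone. Therefore the minimum is attained.
\end{proof}

\begin{example}
The map $\cL(X)=\ip AXA$, with $A\in\Sy^n$, has the $Q_0$-property if and only if $A\succeq0$ or $A\preceq0$. Indeed, $T=\cR(A)$, and item 1 holds when $A$ is semidefinite. Otherwise, $\Sy_+(T)$ contains two nonproportional zeros of rank one. The choice $A=uu^\top$ gives {\rm\cite[Theorem 4.3]{Siv}}. For $n\ge2$, the map $\cL(X)=X-\frac1n(\tr X)I$ illustrates item 2, with $U=I$.
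\end{example}

\section{Deciding the $Q_0$-property is hard, when $\cL$ is skew-adjoint}
Over the nonnegative orthant, every skew-symmetric matrix has the $Q_0$-property. Over the semidefinite cone, the situation is quite different.

\begin{theorem}\label{hard}
It is coNP-hard to decide whether a skew-adjoint linear map on $\Sy^n$, given by rational coefficients, has the $Q_0$-property.
\end{theorem}
\begin{proof}
Let $A_1,\dots,A_p\in\Sy^k$ be rational matrices with no common nonzero null vector. It is NP-hard to decide whether
\begin{equation}\label{quad}
h^\top A_1h=\dots=h^\top A_ph=0\quad\text{for some }h\ne0.
\end{equation}
Indeed, the forms $h_i^2-h_1^2$ $(2\le i\le k)$ and $(\sum_ia_ih_i)^2$ encode the partition problem for $a_1,\dots,a_k$. We construct, in polynomial time, a skew-adjoint map that has the $Q_0$-property if and only if \eqref{quad} fails.

Let $E=B\oplus T$, with $B=\RR^p$ and $T=\RR^k$. For $h\in T$, let $\Lambda(h)\in\Hom(B,T)$ be the matrix with columns $A_1h,\dots,A_ph$. Let $\Phi_1,\dots,\Phi_m:E\to\Sy(E)$ be the following linear maps:
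\begin{itemize}
\item $x\mapsto x_aS$, for each coordinate $a$ of $E$ and each $S$ in a fixed rational basis of the space $\mathcal S$ of traceless elements of $\Sy(B)$;
\item $x\mapsto x_aP_T$, for each coordinate $a$ of $T$;
\item $x\mapsto\widehat{\Lambda(P_Tx)}$.
\end{itemize}
For $H\in\Hom(\RR^m,E)$, put $\Phi(H)=\sum_j\Phi_j(He_j)$. On $\Sy(E\oplus\RR^m)$, define
\[
X=\begin{pmatrix}Y&H\\H^\top&Z\end{pmatrix}\ \longmapsto\
\cL(X)=\begin{pmatrix}-2\Phi(H)-(\tr Z)P_B&\Phi^*(Y)\\ \Phi^*(Y)^\top&\ip{P_B}Y\,I\end{pmatrix}.
\]
Then $\ip X{\cL(X)}=0$ for all $X$, so $\cL$ is skew-adjoint. With $U=P_B\oplus0$, we have $\Phi^*(P_B)=0$ and $\ip{\cL(X)}U=-p\tr Z$.

The dual of the cone of feasible matrices $Q$ is $\{X\succeq0:\cL(X)\succeq0\}$. For such an $X$ we get, in turn, $Z=0$, $H=0$, $\Phi^*(Y)=0$ and $Y\in\RR_+P_B$. So this dual cone is $\RR_+U$. If $\ip QU>0$, then $Q$ is interior to the cone of feasible matrices, by (F3). Hence $Q=W-\cL(X)$ with $X,W\succ0$, and the problem is solvable, by (F4).

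It remains to consider $Q=\left(\begin{smallmatrix}Q_1&Q_2\\Q_2^\top&Q_3\end{smallmatrix}\right)$ with $\ip QU=0$. Every feasible $X$ then has $Z=0$ and $H=0$. So feasibility requires that $Q_1\succeq0$, that its null space $F$ contain $B$, and that
\[
P_F(Q_2+\Phi^*(Y))=0\quad\text{for some }Y\succeq0.
\]
Conversely, any such $Y$ becomes feasible after a large multiple of $P_B$ is added, by (F2). Complementarity means that $Y\in\Sy_+(F)$.

Write $F=B\oplus F'$ with $F'\subseteq T$, and let $\mathcal E_F=\Phi(\Hom(\RR^m,F))$. We have shown that $\cL$ has the $Q_0$-property if and only if
\begin{equation}\label{match}
\text{for all $F\supseteq B$ and $Y\in\Sy_+(E)$, there is $Y'\in\Sy_+(F)$ with $Y-Y'\perp\mathcal E_F$.}
\end{equation}
By construction, $\mathcal E_F=\mathcal S$ if $F'=\{0\}$. Otherwise,
\[
\mathcal E_F=\mathcal S+\RR P_T+\{\widehat{\Lambda(h)}:h\in F'\}.
\]

Suppose that $h$ satisfies \eqref{quad}, and take $F'=\spn\{h\}$. The matrix $\widehat{\Lambda(h)}\in\mathcal E_F$ is nonzero and orthogonal to $\Sy(F)$. So \eqref{match} fails for $Y=sI+\widehat{\Lambda(h)}$, with $s$ large.

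Suppose that \eqref{quad} fails. If $F'=\{0\}$ or $Y_T=0$, take $Y'=Y_B$. Otherwise, note that $h\mapsto P_{F'}\Lambda(h)$ is injective on $F'$, since $h^\top\Lambda(h)\ne0$ for $h\ne0$. So there is $N\in\Hom(B,F')$ with $\ip N{\Lambda(h)}=\ip{P_TY|_B}{\Lambda(h)}$ for all $h\in F'$. For large $s$, the matrix
\[
Y'=Y_B+sP_B+\widehat N+\frac{\tr Y_T}{\dim F'}\,P_{F'}
\]
lies in $\Sy_+(F)$, by (F2), and $Y-Y'\perp\mathcal E_F$. Thus \eqref{match} holds.
\end{proof}

\end{document}
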